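# Bi-Lipschitz geometric models: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Rosen and Dym constructed point cloud networks which are invariant to permutations and proper rigid motions. They proved that these networks are bi-Lipschitz with respect to the Procrustes Matching metric, on all planar point clouds and on uniformly non-degenerate point clouds in higher dimensions.

We give a short, self-contained proof of this theorem. The features of two point clouds single out a linear map which nearly carries one to the other, and replacing its singular values by 1 gives the aligning rotation. The proof removes the homogeneity assumption on the aggregation functions, and shows how the lower Lipschitz constant depends on the non-degeneracy parameter.

## 1 Introduction

A set of $n$ points in $\mathbb R^d$ describes the same shape after it is relabeled, rotated or translated, and networks for such data are commonly built to ignore these operations. An invariant network is *complete* if it distinguishes any two different shapes. It is *bi-Lipschitz* if, moreover, the distance between its outputs is comparable to the distance between the shapes.

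Sverdlov, Rosen and Dym (2025) proposed a model of Weisfeiler–Leman (WL) type with this stronger property. Our goal is to derive their guarantee from a few lines of linear algebra.

### 1.1 Main Results

We reprove the main theorem of Sverdlov et al. (2025, Theorem 4.2) in every dimension, together with its planar case (their Theorem 4.1).

The original proof brings each of the two point sets to a standard position by the Gram–Schmidt procedure. It then shows recursively that the resulting coordinates are smooth functions of the features. For this, both frames must be non-degenerate and both point sets must stay away from zero. The argument is therefore carried out on a compact shell, and three further arguments cover the remaining pairs: one for a nearly singular second frame, one for point sets of very different sizes, and a limit argument at zero.

We instead compare the frames $A,B$ of the point sets $X,Y$ directly, through the matrix $M=A^{-T}B^T$. Closeness of the features gives $X\approx MY$ and $MM^T\approx I$, so $M$ is close to a rotation which aligns $Y$ with $X$. Only $A$ is inverted. Hence $B$ may be singular and $Y$ may be small or zero, and a single estimate replaces the recursion and all three additional arguments.

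The proof has two by-products. The aggregation functions need not be homogeneous, and the lower Lipschitz constant is at least a multiple of $c^2$, where $c$ is the non-degeneracy parameter. We do not claim that this exponent is optimal.

### 1.2 Related work

Completeness of WL-type models for point sets was proved by Hordan et al. (2024) and Delle Rose et al. (2023), and complete upper Lipschitz invariants were given by Widdowson and Kurlin (2023). For labeled point sets, bi-Lipschitz invariants were constructed by Derksen (2024) and Blum-Smith et al. (2025). The only earlier proof of the present theorem that we know of is that of Sverdlov et al. (2025). We keep from it the matching of a non-degenerate tuple in Step 2(a), and the idea of recovering inner products from the features in Step 2(b).

The matrix estimate in Step 2(c) has known antecedents. The bound $\|M-R\|\le\|MM^T-I\|$ for the orthogonal polar factor $R$ of $M$ is classical; see Higham (1994). Arias-Castro et al. (2020, Theorem 1) bound the $O(d)$ Procrustes distance of two configurations in terms of their Gram matrices, and they also use the singular value decomposition of one configuration multiplied by the pseudo-inverse of the other. Our contribution is to apply this device to the two oriented frames, where it makes the case analysis unnecessary. We prove the estimate in full.

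### 1.3 Definitions

Fix $n\ge d\ge2$. A point set is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. The group $\mathcal G_+$ is generated by permutations of the columns, translations, and rotations in $SO(d)$.

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. The notation $a\lesssim b$ means $a\le Kb$ for a constant $K$ depending only on $n$ and $d$.

**Definition 1.1** (Bi-Lipschitz function). A function $f$ is bi-Lipschitz on a set $\Omega$ with respect to a distance $\rho$ if there are constants $0<c_f\le C_f$ such that
$$c_f\,\rho(u,v)\le\|f(u)-f(v)\|_\infty\le C_f\,\rho(u,v)\qquad\text{for all }u,v\in\Omega .$$

## 2 Geometric metrics

**The PM metric.** The distance between point sets is the Procrustes Matching metric
$$d_{\mathcal G_+}(X,Y)=\min_{g\in\mathcal G_+}\|X-gY\|_F .$$

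**The Wasserstein metric.** The distance between multisets $S=\{\!\{s_1,\dots,s_N\}\!\}$ and $S'=\{\!\{s'_1,\dots,s'_N\}\!\}$ is
$$\mathcal W_\infty(S,S')=\min_{\tau\in S_N}\max_k\|s_k-s'_{\tau(k)}\|_\infty .$$

**Centralization.** To centralize $X$ is to subtract the mean of its columns from each column. This is an orthogonal projection of $\mathbb R^{d\times n}$, so it does not increase Frobenius distances. It leaves $d_{\mathcal G_+}$ unchanged.

## 3 Bi-Lipschitz point set models

We first recall the planar model of Sverdlov et al. (2025). For $x=(a,b)$ let $x^\perp=(-b,a)$. The model centralizes $X$ and computes
$$h_i(X)=\psi\Big(\|x_i\|_2,\ \Big\{\!\!\Big\{\Big(\frac{x_i\cdot x_k}{\|X\|_F},\frac{x_i^\perp\cdot x_k}{\|X\|_F},\|x_k\|_2\Big)\ \Big|\ k\ne i\Big\}\!\!\Big\}\Big),\qquad H(X)=\phi\big(\{\!\{h_i(X)\mid i\in[n]\}\!\}\big).$$

**Requirements on $\phi$ and $\psi$.** We assume that $\phi$ is bi-Lipschitz with respect to $\mathcal W_\infty$, with constants $c_\phi,C_\phi$. We assume that $\psi$ is bi-Lipschitz, with constants $c_\psi,C_\psi$, with respect to the distance
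$$\max\{\|v-v'\|_\infty,\ \mathcal W_\infty(S,S')\}$$
between vector-multiset pairs $(v,S)$ and $(v',S')$.

**Singularity at zero.** At $X=0$, every quotient by a power of $\|X\|_F$ is defined to be $0$. For homogeneous $\phi$ and $\psi$ this gives $H(0)=0$, which is the original convention.

**Theorem 3.1.** *For $d=2$, if $\phi$ and $\psi$ are bi-Lipschitz, then $H$ is bi-Lipschitz on all of $\mathbb R^{2\times n}$ with respect to $d_{\mathcal G_+}$.*

*Proof.* Every planar $X$ satisfies $\max_i\|x_i^\perp\|_2\ge n^{-1/2}\|X\|_F$. Apply Theorem 3.2 below with $c=n^{-1/2}$. ∎

### 3.1 The $(d-1)$-WL model in dimension $d$

Let $T$ be the set of ordered tuples $\mathbf i=(i_1,\dots,i_{d-1})$ of distinct indices in $[n]$; Appendix A discusses this convention. The generalized cross product $x_{\mathbf i}^\perp\in\mathbb R^d$ is defined by
$$x_{\mathbf i}^\perp\cdot y=\det(x_{i_1},\dots,x_{i_{d-1}},y)\qquad\text{for all }y\in\mathbb R^d.$$
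The *features* of $X$ are the $(d-1)\times(d-1)$ matrices
$$G_{\mathbf i}(X)_{ab}=\begin{cases}x_{i_a}\cdot x_{i_b}/\|X\|_F,&a\ne b,\\ \|x_{i_a}\|_2,&a=b,\end{cases}$$
and, for $k\notin\mathbf i$, the vectors
$$f_{\mathbf i,k}(X)=\Big(\frac{x_{i_1}\cdot x_k}{\|X\|_F},\dots,\frac{x_{i_{d-1}}\cdot x_k}{\|X\|_F},\ \frac{x_{\mathbf i}^\perp\cdot x_k}{\|X\|_F^{d-1}},\ \|x_k\|_2\Big).$$
The model centralizes $X$ and computes
$$h_{\mathbf i}(X)=\psi\big(G_{\mathbf i}(X),\{\!\{f_{\mathbf i,k}(X)\mid k\notin\mathbf i\}\!\}\big),\qquad H(X)=\phi\big(\{\!\{h_{\mathbf i}(X)\mid\mathbf i\in T\}\!\}\big).$$
For $d=2$ this is the model above. Rotations in $SO(d)$ preserve the features, and permutations only reindex them, so $H$ is $\mathcal G_+$ invariant. For $c>0$, let
$$\Omega_c=\Big\{X\in\mathbb R^{d\times n}\ \Big|\ X\text{ is centralized and }\max_{\mathbf i\in T}\|x_{\mathbf i}^\perp\|_2\ge c\|X\|_F^{d-1}\Big\}.$$

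**Theorem 3.2.** *Let $n\ge d\ge2$ and $c>0$. If $\phi$ and $\psi$ are bi-Lipschitz, then $H$ is bi-Lipschitz on $\Omega_c$ with respect to $d_{\mathcal G_+}$. More precisely, for all $X,Y\in\Omega_c$,*
$$c^2c_\phi c_\psi\,d_{\mathcal G_+}(X,Y)\ \lesssim\ \|H(X)-H(Y)\|_\infty\ \lesssim\ C_\phi C_\psi\,d_{\mathcal G_+}(X,Y).$$
*The upper bound holds for all $X,Y\in\mathbb R^{d\times n}$.*

*Proof.* **Step 1: Upper Lipschitzness.** Each coordinate of a feature is either a norm $\|x_k\|_2$, which is 1-Lipschitz, or a function $p(X)/\|X\|_F^{m-1}$ with $p$ a homogeneous polynomial of degree $m$. The latter is continuous, smooth away from $0$, and positively homogeneous of degree one. Its gradient is therefore constant along rays, and so is bounded by its maximum on the unit sphere. Thus all features are Lipschitz on $\mathbb R^{d\times n}$.

Matching every index and every tuple with itself gives
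$$\|H(X)-H(Y)\|_\infty\lesssim C_\phi C_\psi\|X-Y\|_F$$
for centralized $X,Y$, and hence for all $X,Y$. Replace $Y$ by $gY$ and minimize over $g\in\mathcal G_+$.

**Step 2: Lower Lipschitzness.** Let $X,Y\in\Omega_c$. By symmetry assume $\|Y\|_F\le\|X\|_F$. We may assume $X\neq0$, since otherwise $X=Y$.

**Step 2(a): Matching the points.** Choose $\mathbf i$ with $\|x_{\mathbf i}^\perp\|_2\ge c\|X\|_F^{d-1}$. The lower bound for $\phi$ gives a tuple $\mathbf j$ with
$$c_\phi\|h_{\mathbf i}(X)-h_{\mathbf j}(Y)\|_\infty\le\|H(X)-H(Y)\|_\infty .$$
The lower bound for $\psi$ then compares $G_{\mathbf i}(X)$ with $G_{\mathbf j}(Y)$, and matches the indices outside $\mathbf i$ with those outside $\mathbf j$. Relabel $X$ and $Y$ so that $\mathbf i=\mathbf j=(1,\dots,d-1)$ and this matching is the identity. Writing $F=(G_{\mathbf i},f_{\mathbf i,d},\dots,f_{\mathbf i,n})$, we obtain
$$\delta:=\|F(X)-F(Y)\|_\infty\le(c_\phi c_\psi)^{-1}\|H(X)-H(Y)\|_\infty .$$
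It now suffices to find $R\in SO(d)$ with
$$\|X-RY\|_F\lesssim c^{-2}\delta. \tag{1}$$
Both sides of (1) scale linearly when $X$ and $Y$ are scaled together, so we assume $\|Y\|_F\le\|X\|_F=1$.

**Step 2(b): Comparing the frames.** For a point set $Z$, let $A_Z=(z_1,\dots,z_{d-1},z_{\mathbf i}^\perp)\in\mathbb R^{d\times d}$, and let $\Gamma_Z$ be the Gram matrix of $z_1,\dots,z_{d-1}$. The vector $z_{\mathbf i}^\perp$ is orthogonal to these vectors, and $\|z_{\mathbf i}^\perp\|_2^2=\det\Gamma_Z$ by the Cauchy–Binet formula. Hence
$$\det A_Z=\|z_{\mathbf i}^\perp\|_2^2\ge0,\qquad A_Z^TA_Z=\begin{pmatrix}\Gamma_Z&0\\0&\det\Gamma_Z\end{pmatrix}. \tag{2}$$

The entries of $A_Z^TZ$ are $z_a\cdot z_k$ for $a<d$, and $z_{\mathbf i}^\perp\cdot z_k$. Each is zero, or the square of a coordinate of $F(Z)$, or a coordinate of $F(Z)$ times a power of $\|Z\|_F$. They include the entries of $\Gamma_Z$. So by (2), both $A_Z^TZ$ and $A_Z^TA_Z$ are fixed polynomial functions of $(F(Z),\|Z\|_F)$.

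For $\|Z\|_F\le1$ this argument lies in a fixed cube, by Step 1 and $F(0)=0$, and polynomials are Lipschitz on a cube. Also $\big|\|X\|_F-\|Y\|_F\big|\le\sqrt n\,\delta$, because the norms of all $n$ points are coordinates of $F$. With $A=A_X$ and $B=A_Y$, we conclude that
$$\|A^TX-B^TY\|_F+\|A^TA-B^TB\|_F\lesssim\delta. \tag{3}$$

The eigenvalues of $\Gamma_X$ lie in $[0,1]$, since its trace is at most $\|X\|_F^2=1$. Each is therefore at least their product, which is $\det\Gamma_X\ge c^2$. By (2), $A$ is invertible and
$$\|A^{-1}\|_{\mathrm{op}}\le c^{-1}\le c^{-2}. \tag{4}$$

**Step 2(c): Finding the rotation.** Let $M=A^{-T}B^T$, and take a singular value decomposition $M=U\Sigma V^T$. By (2), $\det M\ge0$, so we may assume that $R=UV^T$ lies in $SO(d)$. This is automatic if $\det M>0$, and if $\det M=0$ we are free to negate a column of $U$ with singular value zero.

Since $|\sigma-1|\le|\sigma^2-1|$ for all $\sigma\ge0$,
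$$\|M-R\|_F=\|\Sigma-I\|_F\le\|\Sigma^2-I\|_F=\|MM^T-I\|_F=\|A^{-T}(B^TB-A^TA)A^{-1}\|_F\lesssim c^{-2}\delta,$$
by (3) and (4). Finally,
$$X-RY=A^{-T}(A^TX-B^TY)+(M-R)Y .$$
Both terms have Frobenius norm $\lesssim c^{-2}\delta$: the first by (3) and (4), and the second because $\|Y\|_F\le1$. This proves (1), and with it the theorem. ∎

## Appendix A: Two conventions in the original statements

This appendix is not needed for the proof. It explains how we read two points in Sverdlov et al. (2025).

**Ordered tuples.** Their model for $d=3$ ranges over all ordered pairs, while their definition for general $d$ lists only ascending tuples. For $d\ge3$, the stated permutation invariance requires ordered tuples.

To see this, take a generic centralized $X$, which lies in $\Omega_c$ for small $c$ and whose points have distinct norms. Label the points by increasing norm, and let $Y$ be $X$ in reverse order. For ascending $\mathbf i$, the diagonal of $G_{\mathbf i}(X)$ is strictly increasing and that of $G_{\mathbf i}(Y)$ is strictly decreasing. As $\phi$ and $\psi$ are injective, the ascending model separates $X$ from $Y$, although $d_{\mathcal G_+}(X,Y)=0$.

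Step 2 does not use the invariance of $H$, so our lower bound holds for the ascending model as well.

**Reflections.** Their Theorem 4.1 is printed with the metric which also allows reflections. The text around it, and its derivation from their Theorem 4.2, concern $d_{\mathcal G_+}$, as does our Theorem 3.1. This is the only possible reading, since the lower bound shows that $H$ separates a chiral point set from its mirror image.
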